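# Removing Negative Probabilities Can Require Exponentially Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted automata and tensor decompositions with signed parameters may assign negative values to some strings. We ask whether a model whose negative values are negligible can be replaced by a true probability distribution of comparable size, and we show that in general it cannot. (i) We build a negative mixture $2p_0-p_1$ of two small rational distributions whose negative mass is exponentially small, but which stays at inverse polynomial distance from every nonnegative tensor with a small decomposition along any tree. (ii) We deduce that some distribution on $\{0,1\}^T$ is within $\exp(-T^{c})$ of a weighted automaton of width $n$, and at total variation distance at least $1-\exp(-T^{c})$ from every rational distribution with at most $T^{c\sqrt n}$ states. The bound is unconditional, and the competing automaton may have arbitrary real parameters: only its values must be nonnegative. (iii) We draw consequences for learning, for smoothing, and for matrix product density operators.

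## 1. Introduction

A *negative mixture* is an expression $(1+w)p_0-wp_1$, where $p_0$ and $p_1$ are probability distributions and $w>0$. We call it *valid* when it is nonnegative everywhere. Rabusseau and Denis (2014) proved that every rational distribution on strings is a valid negative mixture of at most two hidden Markov models (HMMs). They observed that such objects arise whenever a learning method works over a field without positivity constraints.

Working over a field has a well-known cost. Spectral methods (Jaeger, 2000; Hsu et al., 2012) return a weighted automaton that is close to the target but may take negative values, and it is undecidable whether it does (Denis and Esposito, 2008). This is the *negative probability problem* (see Srinivasan et al., 2020). Zhao and Poupart (2014) ask whether spectral learning can be modified so as to avoid it.

Two kinds of remedies are in use. The first restricts the parameters, so that validity holds by construction. Examples are HMMs, norm-observable models (Zhao and Jaeger, 2010), quadratic automata (Bailly, 2011), locally purified states (Glasser et al., 2019) and squared mixtures (Loconte et al., 2024). Such restrictions can be expensive (De las Cuevas et al., 2013; Fiorini et al., 2015; Lee et al., 2015). In these lower bounds, however, the hard instance is itself a nonnegative tensor of low rank. They measure the cost of a particular *certificate* of validity.

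The second remedy clips the negative values and renormalizes. It is accurate, but it gives up the linear structure of the model. Habrard et al. (2006), in the earlier result closest to ours, show that the distribution obtained in this way need not be rational. This leaves the basic question open. If a small automaton is almost a distribution, is it close to some small automaton that is exactly a distribution?

We show that the answer is no. For all large $n$ and all $T\ge n^C$, we construct a distribution $p$ on $\{0,1\}^T$ and a series $r$, computed with at most $n$ states per position, such that

$$\|p-r\|_1\le e^{-T^c}\qquad\text{and}\qquad d_{TV}(p,q)\ge 1-e^{-T^c}$$

for every rational distribution $q$ with at most $T^{c\sqrt n}$ states (Theorem 8). Over a larger alphabet, the bound holds against tensor decompositions along every tree. Validity thus has an exponential cost, however it is enforced.

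Since $r$ has low rank, a rank argument alone cannot give this result. The proof must use the nonnegativity of $q$ on strings that $p$ almost never produces. Our strings consist of independent blocks, each carrying an integer $z$. The two components $p_0$ and $p_1$ differ noticeably only on blocks where $z$ is close to $0$. These blocks are rare, so $2p_0-p_1$ is almost valid. On the other hand, low-rank tensors cannot detect the residue of $z$ modulo a prime $Q$. We may therefore evaluate $q$ as if every $z$ were a multiple of $Q$, which makes $z=0$ more frequent by a factor $Q$. After this change of measure, $2p_0-p_1$ gives a negative expectation to a square, and no nonnegative $q$ can do so.

Several ingredients are classical. Refuting one-sided approximations with a pseudorandom distribution is the duality used by Bazzi (2009). Our character sum estimate is Lindsey's lemma (see Chor and Goldreich, 1988). Expanders have been used to handle all trees at once in knowledge compilation (Bova et al., 2014).

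Section 2 contains preliminaries on rational series and tensor decompositions. The negative mixture is constructed in Section 3, and the main results are proved in Section 4. Section 5 gives their consequences and an upper bound, and Section 6 concludes. Three auxiliary proofs are in the appendix.

## 2. Preliminaries

### 2.1 Rational series and distributions on strings

Let $\Sigma$ be a finite alphabet. A series $r:\Sigma^*\to\mathbb R$ is *rational* with $m$ states if $r(u_1\cdots u_l)=\iota^\top M_{u_1}\cdots M_{u_l}\tau$ for some $\iota,\tau\in\mathbb R^m$ and $M_x\in\mathbb R^{m\times m}$. It is a *rational distribution* if its values are nonnegative and sum to $1$.

Let $r$ be a function on a finite set with $\sum_u r(u)=1$. Its *negative mass* is $\eta=\sum_u\max\{-r(u),0\}$. The *clipped distribution* $\bar r=\max\{r,0\}/(1+\eta)$ satisfies $\|\bar r-r\|_1=2\eta$.

For distributions $p$ and $q$, let $d_{TV}(p,q)=\frac12\|p-q\|_1$ and $\mathrm{Aff}(p,q)=\sum_u\sqrt{p(u)q(u)}$. We use the standard inequalities

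$$1-d_{TV}(p,q)=\sum_u\min\{p(u),q(u)\}\ \le\ \mathrm{Aff}(p,q)\ \le\ 1-\tfrac18\|p-q\|_1^2 \tag{1}$$

and $\mathrm{KL}(p\|q)\ge-2\ln \mathrm{Aff}(p,q)$. Without a subscript, $\mathbb E$ and $\mathbb P$ refer to the uniform distribution.

### 2.2 Tensor decompositions along trees

Let $I$ be a finite set of positions and let $f:\Sigma^I\to\mathbb R$ be a tensor. For $J\subseteq I$, the *$J$-flattening* of $f$ is $f$ viewed as a $\Sigma^J\times\Sigma^{I\setminus J}$ matrix. Its rank is denoted by $\mathrm{rank}_J f$.

When $I=[T]$, the *width* of $f$ is $\max_t\mathrm{rank}_{[t]}f$, also known as its tensor-train rank or bond dimension. The restriction to $\Sigma^T$ of a series with $m$ states has width at most $m$. Conversely, a tensor of width $n$, extended by zero to $\Sigma^*$, is rational with at most $n(T+1)$ states.

A *tree on $I$* is a tree of maximum degree at most $3$ whose vertex set contains $I$. Each edge divides $I$ into two parts and so defines a flattening. The *tree rank* of $f$ is the least $m$ such that, for some tree on $I$, all these flattenings have rank at most $m$.

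The tree rank is at most the width in any order of the positions. It is at most $m$ for signed mixtures of $m$ product distributions and for binary tree tensor networks of bond dimension $m$, and at most $m^2$ for their squares. Fixing a variable, or summing over it, increases neither the width nor the tree rank.

**Lemma 1.** *Let $X,Y$ be finite sets, and let $U\subseteq\mathbb R^X$ and $V\subseteq\mathbb R^Y$ be subspaces of dimension at most $k$. They have bases $(u_a)$ and $(v_b)$, with $\mathbb E|u_a|=\mathbb E|v_b|=1$, such that every $f=\sum c_{ab}\,u_a\otimes v_b$ satisfies $|c_{ab}|\le\mathbb E|f|$. In particular, a distribution $q$ on $X\times Y$ of rank at most $k$ satisfies $q\le k^2\,\alpha\otimes\beta$ for some distributions $\alpha$ and $\beta$.*

**Proof.** Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm $1$. Take such bases for the norm $\mathbb E|\cdot|$. For each $y$ we have $|\sum_bc_{ab}v_b(y)|\le\mathbb E_x|f(x,y)|$. Hence $|c_{ab}|\le\mathbb E_y|\sum_{b'}c_{ab'}v_{b'}(y)|\le\mathbb E|f|$.

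For the last claim, $q\le(\mathbb Eq)\,(\sum_a|u_a|)\otimes(\sum_b|v_b|)$, and the entries of the right-hand side sum to at most $k^2$. ∎

## 3. An almost valid negative mixture

### 3.1 The blocks

There is a constant $h>0$ such that, for every large even $D$, some simple $3$-regular graph $([D],E)$ has at least $h|J|$ edges leaving every set $J$ of at most $D/2$ vertices (Bollobás, 1988). Fix such a graph and a prime $Q\ge D^{30}$. Throughout, $D$ is assumed to exceed a sufficiently large absolute constant.

Let $\Sigma=\{\pm1,\pm3,\dots,\pm(2Q-1)\}$. A uniform letter is symmetric, is uniform modulo $Q$, and has variance $\sigma^2=(4Q^2-1)/3\ge Q^2$. A *block* is an element $x\in\Sigma^D$. Let $k_0$ be a most likely value of $z_0(x)=\sum_{ij\in E}x_ix_j$ under the uniform distribution, and put

$$z(x)=z_0(x)-k_0,\qquad \xi(x)=\operatorname{sign}(x_1),\qquad Z=\mathbb E[z^2+1],\qquad \lambda=\frac{\mathbb P(z=0)}{Z}.$$

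Under $x\mapsto-x$, the function $z$ is even and $\xi$ is odd. For $|\theta|\le1$, we may therefore define $P_\theta$ as the distribution on blocks whose density with respect to the uniform distribution is

$$f_\theta=\frac{z^2+1+\theta\xi}{Z}.$$

The integer $z_0$ satisfies $|z_0|<6DQ^2$, so $\mathbb P(z=0)\ge1/(12DQ^2)$ and $z^2+2\le144D^2Q^4$. Also, $Z\ge\operatorname{Var}z_0=\frac32D\sigma^4\ge DQ^4$. Setting $N=\lceil1/\lambda\rceil$, we obtain

$$f_\theta\le 144D\le Q,\qquad Q^4\le N\le Q^7,\qquad 1\le N\lambda\le2. \tag{2}$$

We need two properties of blocks. The first says that the letters of a block are dependent across every cut. The second says that $z \bmod Q$ is almost uncorrelated with product functions across every balanced cut. They are proved in Appendices A.1 and A.2.

**Lemma 2.** *There is an absolute constant $c_1>0$ such that, for every $\emptyset\ne J\subsetneq[D]$, the $J$-flattening of the entrywise square root $\sqrt{P_0}$ has spectral norm at most $1-c_1D^{-4}$.*

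Call $J\subseteq[D]$ *balanced* if $D/4\le|J|\le D/2$. Define
$$\nu(x)=Q\cdot\mathbf 1[\,Q\text{ divides }z(x)\,].$$

**Lemma 3.** *There is an absolute constant $\kappa\in(0,1]$ such that, for every balanced $J$ and all functions $u$ on $\Sigma^J$ and $v$ on $\Sigma^{[D]\setminus J}$,*
$$\big|\mathbb E[(\nu-1)\,u\otimes v]\big|\le Q^{1-\kappa D/2}\,\big(\mathbb E|u|^2\ \mathbb E|v|^2\big)^{1/2}.$$

### 3.2 The mixture

Let $t=\lfloor Q^{1/4}\rfloor$ and $\theta=1/t$. On strings made of $N$ blocks, define

$$p_0=P_0^{\otimes N},\qquad p_1=P_\theta^{\otimes N},\qquad r_0=2p_0-p_1.$$

**Lemma 4.** *The tensor $r_0$ has width at most $3D^2$ and negative mass $\eta\le2^{14-Q^{1/4}}$.*

**Proof.** Consider a cut inside a block. Write the block as $x=x'+x''$, where $x'$ depends only on the part before the cut and $x''$ only on the part after it. If $A$ is the adjacency matrix of the graph, then

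$$z(x)=z(x')+z_0(x'')+x'^\top Ax''. \tag{3}$$

So $z$ has rank at most $D+2$ across the cut, and $f_\theta$ has rank at most $(D+2)^2+1$. The other blocks lie on one side of the cut. Hence $r_0$ has width at most $2(D+2)^2+2\le3D^2$.

Let $g=\xi/(z^2+1)$, so that $|g|\le1$. The likelihood ratio is $L=p_1/p_0=\prod_{b=1}^N(1+g_b/t)$, where $g_b$ is the value of $g$ on block $b$. Under $P_0$, the variable $g$ is symmetric. Since $0$ is a most likely value of $z$ under the uniform distribution,

$$\mathbb E_{P_0}[g^2]=\frac1Z\,\mathbb E\Big[\frac1{z^2+1}\Big]\le\lambda\sum_{k\in\mathbb Z}\frac1{k^2+1}\le4\lambda.$$

Therefore $\mathbb E_{P_0}[e^g]=\mathbb E_{P_0}[\cosh g]\le1+4\lambda$. Using $L^t\le\exp(\sum_bg_b)$ and (2), we get

$$\eta=\mathbb E_{p_0}\max\{L-2,0\}\le2^{1-t}\,\mathbb E_{p_0}[L^t]\le2^{1-t}e^{4\lambda N}\le2^{1-t}e^8\le 2^{14-Q^{1/4}}.\qquad∎$$

The clipped distribution $\bar r_0$ is easy to simulate. The rejection sampler of Rabusseau and Denis (2014), applied to $2p_0-p_1$, produces it with at most two draws from $p_0$ on average.

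## 4. Negative Mixtures and Nonnegative Tensors

In this section, $m=Q^{\kappa D/36}$. We show that no distribution of tree rank at most $m$ is close to $r_0$, and we then amplify the distance.

### 4.1 Isolating the blocks

An arbitrary tree may interleave the blocks. The next lemma shows that a tree on which $r_0$ can be approximated keeps many of them apart.

**Lemma 5.** *Let $q$ be a distribution of tree rank at most $m$ with $\|q-r_0\|_1\le1$. There is a set of $M\ge NQ^{-1/4}$ blocks such that the marginal $q'$ of $q$ on these blocks belongs to $\bigotimes_b(U_b\otimes V_b)$. Here, for each block $b$ of the set, $U_b$ and $V_b$ are spaces of dimension at most $m^3$ of functions on $\Sigma^{J_b}$ and $\Sigma^{[D]\setminus J_b}$, for some balanced $J_b$.*

**Proof.** Fix a tree attaining the tree rank. Say that an edge *splits* a block if the block has positions on both sides of it.

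*Each edge splits few blocks.* Since $r_0\le2p_0$, inequality (1) gives

$$\mathrm{Aff}(q,p_0)\ge\sum\min\{q,p_0\}\ge\tfrac12\sum\min\{q,r_0\}=\tfrac12\big(1-\tfrac12\|q-r_0\|_1\big)\ge\tfrac14 .$$

Suppose that an edge splits $s$ blocks. The corresponding flattening of $\sqrt{p_0}$ is a Kronecker product in which each unsplit block contributes a unit vector. By Lemma 2, its spectral norm is at most $(1-c_1D^{-4})^s$. By Lemma 1, $\sqrt q\le m\sqrt\alpha\otimes\sqrt\beta$, where $\sqrt\alpha$ and $\sqrt\beta$ are unit vectors. Thus $\frac14\le m(1-c_1D^{-4})^s$, and

$$s\le K:=c_1^{-1}D^4\ln(4m)\le Q^{1/4}/6.$$

The last inequality holds because $K=O(D^5\ln Q)$ and $D^5\le Q^{1/6}$.

*Many blocks occupy disjoint subtrees.* Let $S_b$ be the smallest subtree containing the positions of block $b$. Its edges are those that split $b$, so each vertex lies in at most $3K$ of these subtrees. Root the tree and select a subtree whose top vertex is deepest. Every remaining subtree that meets it contains that top vertex. Discard all of these and repeat. This selects at least $N/(3K)$ vertex-disjoint subtrees.

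*Half of them have at most two exits.* Contract each selected subtree to a marked vertex, and repeatedly delete unmarked leaves. All leaves of the resulting tree are marked, and a tree has more leaves than vertices of degree at least $3$. So at least half of the marked vertices have degree at most $2$. Keep the corresponding blocks. Their number is $M\ge N/(6K)\ge NQ^{-1/4}$.

Let $b$ be a kept block. The positions of the other kept blocks form at most two sets, each of which lies behind one edge leaving $S_b$. The flattening of $q'$ along each of these sets has rank at most $m$, so its flattening along their union has rank at most $m^2$. In other words, the *slices* of $q'$, obtained by fixing all blocks other than $b$, span a space $F_b$ of dimension at most $m^2$.

Some vertex of the tree has at most $D/2$ positions of $b$ in each of its branches. One of these branches contains at least $(D-1)/3\ge D/4$ of them. Hence some edge cuts off a balanced subset $J_b$ of block $b$, and every slice has $\mathrm{rank}_{J_b}$ at most $m$. Choose a basis of $F_b$ made of slices. Let $U_b$ and $V_b$ be the sums of their column spaces and of their row spaces. These have dimension at most $m^3$, and $q'\in\bigotimes_bF_b\subseteq\bigotimes_b(U_b\otimes V_b)$. ∎

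### 4.2 An undetectable change of measure

Lemma 3 involves $L^2$ norms, whereas we only control $q$ in $\ell_1$. We bridge this gap by deleting a few rows and columns in each block.

**Lemma 6.** *Let $J$ be balanced, let $U$ and $V$ be spaces of dimension at most $m^3$ of functions on $\Sigma^J$ and $\Sigma^{[D]\setminus J}$, and let $\delta=Q^{-25}$. There are a set $\Omega\subseteq\Sigma^D$ with $\mathbb P(\Omega)\ge1-2\delta$ and a function $e:\Sigma^D\to\mathbb R$ with $|e|\le Q^{-24}$ such that*
$$\mathbb E[f\,\nu\,\mathbf 1_\Omega]=\mathbb E[f\,(\mathbf 1_\Omega+e)]\qquad\text{for all }f\in U\otimes V.$$

**Proof.** Put $k=m^3$ and take the bases of Lemma 1. Define
$$\Omega_1=\Big\{\sum_a|u_a|\le k/\delta\Big\},\qquad \Omega_2=\Big\{\sum_b|v_b|\le k/\delta\Big\},\qquad \Omega=\Omega_1\times\Omega_2.$$
Markov's inequality gives $\mathbb P(\Omega)\ge1-2\delta$. Moreover, $\mathbb E[u_a^2\mathbf 1_{\Omega_1}]\le(k/\delta)\,\mathbb E|u_a|=k/\delta$, and likewise for $v_b$.

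Expand $f\in U\otimes V$ in the product basis and apply Lemma 3 to each of the at most $k^2$ terms:

$$\big|\mathbb E[f\,(\nu-1)\mathbf 1_\Omega]\big|\le\frac{k^3}{\delta}\,Q^{1-\kappa D/2}\,\mathbb E|f|=Q^{26-\kappa D/4}\,\mathbb E|f|\le Q^{-24}\,\mathbb E|f|.$$

By the Hahn–Banach theorem, the functional $f\mapsto\mathbb E[f(\nu-1)\mathbf 1_\Omega]$ extends from $U\otimes V$ to all functions on $\Sigma^D$ with the same bound. The extension has the form $f\mapsto\mathbb E[fe]$ with $|e|\le Q^{-24}$. ∎

### 4.3 The lower bound

**Theorem 7.** *The negative mixture $r_0=2p_0-p_1$ has width at most $3D^2$ and negative mass at most $2^{14-Q^{1/4}}$. Every distribution $q$ of tree rank at most $Q^{\kappa D/36}$ satisfies $\|q-r_0\|_1>Q^{-17}$.*

**Proof.** The first sentence is Lemma 4. Suppose that $\|q-r_0\|_1\le Q^{-17}$. Apply Lemma 5 and number the kept blocks $1,\dots,M$. The marginal of $r_0$ on them is $r'=2P_0^{\otimes M}-P_\theta^{\otimes M}$, and $\|q'-r'\|_1\le Q^{-17}$. Let $\Omega_b$ and $e_b$ be given by Lemma 6 for block $b$, and let $\Omega=\prod_b\Omega_b$.

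Write $\langle f,f'\rangle=\sum_uf(u)f'(u)$. Let $\chi=\xi\cdot\mathbf 1[z=0]$, and let $\chi_b$ and $\nu_b$ denote $\chi$ and $\nu$ evaluated on block $b$. Define the test function

$$\Phi=Q\sum_b\chi_b^2+Q^2\sum_{b\ne b'}\chi_b\chi_{b'},\qquad\text{so that}\quad|\Phi|\le N^2Q^2\le Q^{16}.$$

*The test is negative on $r'$.* Under $P_\theta$ we have $\mathbb E_{P_\theta}[\chi^2]=\lambda$ and $\mathbb E_{P_\theta}[\chi]=\theta\lambda$. Under $P_0$ these expectations are $\lambda$ and $0$. Hence

$$\langle r',\Phi\rangle=MQ\lambda-M(M-1)(\theta Q\lambda)^2.$$

By (2), $MQ\lambda\ge Q^{3/4}$ and $M\ge2$. Since $\theta^2\ge Q^{-1/2}$, we have $(M-1)\theta^2Q\lambda\ge Q^{1/4}/2\ge2$. Therefore

$$\langle r',\Phi\rangle\le-MQ\lambda\le-1. \tag{4}$$

*The test is almost nonnegative on $q'$.* Since $q'\ge0$,

$$0\le\Big\langle q',\ \Big(\sum_b\chi_b\Big)^2\prod_l\nu_l\mathbf 1_{\Omega_l}\Big\rangle. \tag{5}$$

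Expand the square and consider the term indexed by $(b,b')$. For $l\in\{b,b'\}$, use $\chi_l\nu_l=Q\chi_l$. For every other $l$, replace $\nu_l\mathbf 1_{\Omega_l}$ by $\mathbf 1_{\Omega_l}+e_l$. By Lemma 6, this replacement preserves the inner product with every elementary tensor of $\bigotimes_l(U_l\otimes V_l)$, and hence with $q'$. So (5) becomes $\langle q',\Psi\rangle\ge0$, where

$$\Psi=\sum_{b,b'}\chi_b\chi_{b'}\prod_{l\in\{b,b'\}}Q\,\mathbf 1_{\Omega_l}\prod_{l\notin\{b,b'\}}(\mathbf 1_{\Omega_l}+e_l).$$

If all the $e_l$ were zero, $\Psi$ would equal $\Phi\mathbf 1_\Omega$. Thus, pointwise,

$$|\Psi-\Phi\mathbf 1_\Omega|\le Q^{16}\big((1+Q^{-24})^N-1\big)\le2NQ^{-8}\le 2/Q.$$

As $q'$ is a distribution, it follows that $\langle q',\Phi\mathbf 1_\Omega\rangle\ge-2/Q$.

*Comparison.* Replacing $q'$ by $r'$ changes this inner product by at most $Q^{16}Q^{-17}=1/Q$. By (2), $P_0$ and $P_\theta$ give mass at most $2\delta Q$ to the complement of each $\Omega_b$. So $|r'|$ has mass at most $6N\delta Q\le6Q^{-17}$ outside $\Omega$, and removing $\mathbf 1_\Omega$ costs at most $6/Q$. Altogether $\langle r',\Phi\rangle\ge-9/Q$, which contradicts (4). ∎

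Concatenating independent copies makes the distance almost maximal while keeping the negative mass exponentially small. This gives the main theorem.

**Theorem 8.** *There are absolute constants $c,C>0$ such that the following holds for all $n\ge C$ and $T\ge n^C$.*

*(a) There are an alphabet $\Sigma$ with $|\Sigma|\le T$, a distribution $p$ on $\Sigma^T$, and a tensor $r$ of width at most $n$ and total sum $1$, such that $\|p-r\|_1\le e^{-T^c}$ and*
$$\mathrm{Aff}(p,q)\le e^{-T^c}$$
*for every distribution $q$ of tree rank at most $T^{c\sqrt n}$. In particular, $d_{TV}(p,q)\ge1-e^{-T^c}$ and $\mathrm{KL}(p\|q)\ge2T^c$.*

*(b) The same holds with $\Sigma=\{0,1\}$, for every distribution $q$ on $\{0,1\}^T$ of width at most $T^{c\sqrt n}$ and for every rational distribution $q$ on $\{0,1\}^*$ with at most $T^{c\sqrt n}$ states.*

**Proof.** Let $D$ be the largest even integer with $5D^2\le n$, and let $Q$ be a prime between $T^{1/45}/2$ and $T^{1/45}$. If $C$ is large enough, then $D$ is large and $Q\ge D^{30}$. Put

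$$R=Q^{36},\qquad p=\bar r_0^{\,\otimes R},\qquad r=r_0^{\otimes R}.$$

The tensor $r$ has width at most $3D^2$. By Lemma 4,

$$\|p-r\|_1\le(1+2\eta)^R-1\le e^{-Q^{1/5}}.$$

By Theorem 7, every distribution of tree rank at most $m$ is at $\ell_1$ distance at least $Q^{-17}-2\eta\ge Q^{-17}/2$ from $\bar r_0$. By (1), its affinity with $\bar r_0$ is at most $1-Q^{-35}$.

Now let $q$ be a distribution of tree rank at most $m$ on $j$ copies, and let $q^-$ be its marginal on the first $j-1$. Then

$$\mathrm{Aff}(\bar r_0^{\,\otimes j},q)=\sum_{u:\,q^-(u)>0}\sqrt{\bar r_0^{\,\otimes(j-1)}(u)\,q^-(u)}\ \ \mathrm{Aff}\big(\bar r_0,\,q(\cdot\mid u)\big).$$

Both $q^-$ and $q(\cdot\mid u)$ have tree rank at most $m$. By induction on $j$, every distribution $q$ of tree rank at most $m$ on $R$ copies satisfies

$$\sum_u\sqrt{p(u)q(u)}\le(1-Q^{-35})^R\le e^{-Q}. \tag{6}$$

By scaling, (6) also holds for nonnegative tensors $q$ of total sum at most $1$.

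(a) The strings have length $DNR\le Q^{44}\le T$. Pad them to length $T$ with a fixed letter. Restricting a competitor to the padded strings gives a nonnegative tensor of sum at most $1$ and no larger tree rank, so (6) applies. Finally, $m=T^{\Omega(\sqrt n)}$ and $Q^{1/5}=T^{\Omega(1)}$.

(b) Encode the letter $2k+1-2Q$, where $0\le k<2Q$, by the $\lceil\log_2 2Q\rceil$ binary digits of $k$, most significant first. The encoded strings have length at most $Q^{45}\le T$. Pad them, and extend $p$ and $r$ by zero. Restricting a competitor to the padded codewords gives a nonnegative tensor over $\Sigma$ of sum at most $1$ and width at most $m$, so (6) applies again.

It remains to bound the rank of $r$ across a cut inside a letter. Letters are affine functions of their digits, so (3) still holds. A threshold function $\mathbf 1[k<a]$ has rank at most $2$ across such a cut. The thresholds $a=2Q$ and $a=Q$ express, respectively, that a code is legal and that its letter is negative. Hence the encoded $f_\theta$ has rank at most $2(D+2)^2+4$, and $r$ has width at most $4(D+2)^2+8\le5D^2\le n$. ∎

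## 5. Learning and Repairing Negative Mixtures

In the three corollaries below, $p$ and $r$ are those of Theorem 8(b). When $T=\lceil n^C\rceil$, the series $r$ has $S=\mathrm{poly}(n)$ states, whereas every rational distribution within total variation distance $0.99$ of $p$ has $2^{S^{\Omega(1)}}$ states. The obstacle lies in the representation, so it applies to every learning algorithm.

**Corollary 9.** *Let $F$ be any function and let $k$ be any constant. No procedure, whatever its running time and its access to the target, can map every distribution on $\{0,1\}^T$ that is within $e^{-T^c}$ of a tensor of width $n$ to a rational distribution with at most $F(n)T^k$ states within total variation distance $0.99$ of it.*

**Proof.** Fix $n\ge C$ with $c\sqrt n>k$, and let $T$ tend to infinity in Theorem 8(b). ∎

A common repair is smoothing, which adds to $r$ a multiple $wq_2$ of some distribution until the sum is nonnegative. This is the same as writing $r$ as a negative mixture. With no bound on the size of the components, a weight $w\le e^{-T^c}$ suffices.

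**Corollary 10.** *Suppose that $r=(1+w)q_1-wq_2$, where $w\ge0$, $q_1$ and $q_2$ are distributions, and $q_1$ is rational with at most $T^{c\sqrt n}$ states. Then $1+w\ge\frac12e^{T^c}$.*

**Proof.** We have $(1+w)q_1\ge r$. By (1),
$$(1+w)e^{-T^c}\ge(1+w)\sum\min\{p,q_1\}\ge\sum\min\{p,r\}\ge\tfrac12.\qquad∎$$

The same positivity problem occurs for mixed quantum states (Kliesch et al., 2014). A *matrix product operator* of bond dimension $n$ on $T$ qubits is an operator with entries $\langle u|X|v\rangle=\iota^\top M^{(1)}_{u_1v_1}\cdots M^{(T)}_{u_Tv_T}\tau$, where the matrices are complex and of size $n\times n$.

**Corollary 11.** *For $n\ge C$ and $T\ge n^C$, some state of $T$ qubits is within $e^{-T^c}$ in trace norm of a Hermitian matrix product operator of bond dimension $n$. The same state is at trace distance at least $1-e^{-T^c}$ from every positive semidefinite matrix product operator of trace $1$ and bond dimension at most $T^{c\sqrt n}$.*

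**Proof.** Take the diagonal operators defined by $p$ and $r$. The diagonal of a competitor is a distribution whose width is at most the bond dimension, because a real matrix has the same rank over $\mathbb R$ and over $\mathbb C$. Passing to diagonals does not increase the trace distance. ∎

The form of our bound cannot be improved much. A standard quantization argument, given in Appendix A.3, shows that $T^{O(n)}$ states suffice for constant accuracy when the negative mass is $o(1/T)$.

**Proposition 12.** *Let $r$ be any tensor on $\Sigma^T$ of width $n$, total sum $1$ and negative mass $\eta$. For every $\delta>0$, some probabilistic automaton with at most $(T+1)(1+2/\delta)^n$ states computes a distribution $q$ with $\|q-\bar r\|_1\le2T(\delta+4\eta)$.*

## 6. Conclusion

Negative parameters were known to make probabilistic models more concise. We have shown that negative *values* give a further exponential saving, even when their total mass is exponentially small. For targets that are only approximately of low rank, a model cannot in general be at once small, accurate, linear and valid. Clipping and other nonlinear corrections therefore cannot always be replaced by a better parametrization.

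Our constants are large and have not been optimized. We do not close the gap between the exponent $\sqrt n$ of Theorem 8 and the exponent $n$ of Proposition 12. Also, our components $p_0$ and $p_1$ are sums of squares, and we do not know whether Theorem 7 can hold when both components are HMMs of polynomial size.

## Appendix A. Proofs and Complements

### A.1 Proof of Lemma 2

The spectral norm of a nonnegative matrix is attained on nonnegative unit vectors. The norm in question is therefore the maximum of $\mathrm{Aff}(P_0,\alpha\otimes\beta)$ over distributions $\alpha$ on $\Sigma^J$ and $\beta$ on $\Sigma^{[D]\setminus J}$. By (1), it suffices to prove that $\|P_0-\alpha\otimes\beta\|_1=\Omega(D^{-2})$.

The graph is connected, so it has an edge $ij$ with $i\in J$ and $j\notin J$. Let $a=x_i^2-\sigma^2$, $b=x_j^2-\sigma^2$ and $v=\mathbb E[a^2]$. As $Q\to\infty$, $x_i/(2Q)$ tends to the uniform law on $[-1,1]$, so $v/Q^4\to64/45$. We may thus assume that $v\ge Q^4$.

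Monomials containing an odd power of a letter have mean zero. Expanding $z^2$ therefore gives

$$\mathbb E[ab\,(z^2+1)]=v^2,\qquad\mathbb E[a\,(z^2+1)]=\mathbb E[b\,(z^2+1)]=3v\sigma^2.$$

Since $\frac32D\sigma^4\le Z\le144D^2Q^4$ and $D\ge12$,

$$\operatorname{Cov}_{P_0}(a,b)=\frac{v^2}{Z}\Big(1-\frac{9\sigma^4}{Z}\Big)\ge\frac{v^2}{2Z}\ge\frac{Q^4}{288D^2}.$$

This covariance vanishes under $\alpha\otimes\beta$. As $|a|,|b|\le4Q^2$, the two covariances differ by at most $48Q^4\|P_0-\alpha\otimes\beta\|_1$. The claim follows. ∎

### A.2 Proof of Lemma 3

Let $B$ be the $J\times([D]\setminus J)$ submatrix of the adjacency matrix. At least $hD/4$ edges cross the cut. Select one of them, discard it together with every edge that touches it or touches one of its four adjacent edges, and repeat. Each round removes at most $13$ edges, so we obtain an induced matching with at least $hD/52$ edges. It gives an identity submatrix of $B$. Hence $B$ has rank at least $\kappa D$ over $\mathbb F_Q$, where $\kappa=\min\{1,h/52\}$.

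Let $\omega=e^{2\pi i/Q}$, so that $\nu-1=\sum_{j=1}^{Q-1}\omega^{jz}$. Write a block as $(x,y)\in\Sigma^J\times\Sigma^{[D]\setminus J}$. Then $z$ is the sum of $x^\top By$, a function of $x$ and a function of $y$. For fixed $j$, the last two terms contribute phases, which we absorb into $u$ and $v$. Letters are uniform modulo $Q$, so the Cauchy–Schwarz inequality gives

$$\big|\mathbb E[u(x)v(y)\omega^{jx^\top By}]\big|^2\le\mathbb E|u|^2\ \mathbb E_{y,y'}\big[v(y)\overline{v(y')}\,\mathbf 1[By\equiv By']\big]\le Q^{-\kappa D}\,\mathbb E|u|^2\,\mathbb E|v|^2.$$

The last step uses $|v(y)v(y')|\le\frac12(|v(y)|^2+|v(y')|^2)$ and $\mathbb P_{y'}(By'\equiv By)\le Q^{-\kappa D}$. Taking square roots and summing over $j$ proves the lemma. ∎

### A.3 Proof of Proposition 12

Let $p=\bar r$. For each length $l$, the residuals $r(u\,\cdot)$ with $u\in\Sigma^l$ span a space of dimension at most $n$. Its $\ell_1$ unit sphere has a $\delta$-net with at most $(1+2/\delta)^n$ points.

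Draw a string from $p$ and let $u$ be its prefix of length $l$. Let $C_l$ be a net point nearest to $r(u\,\cdot)/\|r(u\,\cdot)\|_1$, with ties broken by a fixed rule. The inequality $\big\|\frac a{\|a\|}-\frac b{\|b\|}\big\|\le\frac{2\|a-b\|}{\|a\|}$ gives

$$\mathbb E_p\,\|p(\cdot\mid u)-C_l\|_1\le\delta+2\|p-r\|_1=\delta+4\eta. \tag{7}$$

By convexity, (7) remains true when the conditioning on $u$ is replaced by conditioning on any function of $u$ that determines $C_l$.

The states of the automaton at position $l$ are the possible values of $C_l$. From state $s$, it emits $x$ and moves to $s'$ with probability $\mathbb P_p(x_{l+1}=x,\,C_{l+1}=s'\mid C_l=s)$. It stops at position $T$. By induction, its state at position $l$ has the law of $C_l$.

Let $H_l$ be the distribution obtained by running the automaton for $l$ steps, to some state $s$, and then drawing the suffix from $p(\cdot\mid C_l=s)$. Then $H_0=p$, and we set $q=H_T$. Both $H_l$ and $H_{l+1}$ can be generated by running $l+1$ steps, the last one being $s\xrightarrow{x}s'$. They then draw the suffix from $p(\cdot\mid C_l=s,\,x_{l+1}=x,\,C_{l+1}=s')$ and from $p(\cdot\mid C_{l+1}=s')$, respectively. By (7), each of these laws is on average within $\delta+4\eta$ of $s'$. Hence $\|H_l-H_{l+1}\|_1\le2(\delta+4\eta)$, and summing over $l$ completes the proof. ∎
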